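# Stationary points of the FB merit function over symmetric cones: a weaker condition and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a stationary point of the Fischer–Burmeister merit function solves the symmetric cone complementarity problem whenever the gradient operators satisfy a nonsingularity condition involving Lyapunov operators. This condition follows from each of the two conditions of Pan, Chang and Chen, and it is strictly weaker on every nonpolyhedral symmetric cone. We also prove a converse. Suppose that one of two given operators is invertible, or that the cone is a product of half-lines and second-order cones. Then a Cartesian $P_0$ condition on the two operators is necessary and sufficient for stationary points to be solutions, for all problems with these gradient operators and under all scalings by cone automorphisms.

*Keywords:* Fischer–Burmeister merit function; Symmetric cones; Stationary points; Cartesian $P_0$-property

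## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F,G:\mathbb V\to\mathbb V$ be differentiable. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
Its solutions are the zeros of $\Psi(\zeta):=\psi(F(\zeta),G(\zeta))$, where
$$\psi(x,y):=\tfrac12\big\|(x^2+y^2)^{1/2}-x-y\big\|^2$$
is the Fischer–Burmeister (FB) merit function [7]. Descent methods find stationary points of $\Psi$, so one needs to know when these solve (1).

For the nonlinear complementarity problem, a $P_0$ Jacobian suffices [4]. Monotone problems were treated by Tseng [15] for the semidefinite cone and by Chen and Tseng [1] for second-order cones. The closest earlier result is due to Pan, Chang and Chen [11, Theorem 3.1]. On any symmetric cone, stationary points are solutions if $\nabla F$ and $-\nabla G$ are column monotone, or if $\nabla G$ is invertible and $\nabla G^{-1}\nabla F$ has the Cartesian $P_0$-property. We know of no essentially weaker condition for $\psi$ in the literature.

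On an irreducible cone, both hypotheses of [11] amount to monotonicity. Since many nonmonotone $P$-type classes have been studied [2,6,7], it is natural to ask whether these hypotheses can be weakened, and in what sense they are necessary. The answer depends on scaling. Let $Q(d)$ be the quadratic representation of $d\in\operatorname{int}\mathcal K$. Replacing $(F,G)$ by $(Q(d)F,Q(d)^{-1}G)$ leaves the solutions of (1) unchanged, but turns $\Psi$ into
$$\Psi_d(\zeta):=\psi\big(Q(d)F(\zeta),\,Q(d)^{-1}G(\zeta)\big).$$

This paper answers both questions in Theorem 3.1.

- For $\Psi$ itself, it suffices that $\nabla F\mathcal L(a)+\nabla G\mathcal L(b)$ be nonsingular whenever $a,b\in\operatorname{int}\mathcal K$ and $a\circ b\in\mathcal K$, where $\mathcal L(a)w=a\circ w$. On every nonpolyhedral symmetric cone this covers an open set of operators excluded by [11].
- For the family $\{\Psi_d\}$, the Cartesian $P_0$ condition is necessary as well as sufficient, provided that one gradient operator is invertible or all simple factors of $\mathbb V$ have rank at most two. If it fails, some scaling of an affine problem with the same gradient operators has a stationary point that is not a solution.

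In particular, on an irreducible cone, no scaling-invariant class of linear problems larger than the monotone class is free of such points (Corollary 3.1).

The sufficiency proof is short. It adapts the condition under which Shida, Shindoh and Kojima [13] proved that the Alizadeh–Haeberly–Overton direction exists. The main work is the converse, which requires realizing prescribed pairs as scaled gradients of $\psi$. We do this by a multiscale limit followed by a fixed point argument. The classification of Jordan algebras is not used.

## 2. Preliminaries

The algebraic facts in this section can be found in [5, Chapters II–IV and Section VI.3].

We use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, denote the unit by $e$, and put $Q(x)=2\mathcal L(x)^2-\mathcal L(x^2)$. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. An element $x$ is *semidefinite* if $\pm x\succeq0$ for some sign, *definite* if $\pm x\succ0$ for some sign, and *indefinite* if it is not semidefinite. The simple factors of $\mathbb V$ are $\mathbb V^{(\nu)}$, and the corresponding components of $x$ are $x^{(\nu)}$. The symbol $\nabla F$ denotes the transposed Jacobian.

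An idempotent $p$ gives the Peirce decomposition $x=x_1+x_{1/2}+x_0$, where $x_\lambda$ lies in the eigenspace $\mathbb V(p,\lambda)$ of $\mathcal L(p)$. The subalgebras $\mathbb V(p,1)$ and $\mathbb V(p,0)$ annihilate each other and multiply $\mathbb V(p,\frac12)$ into itself. They are simple or zero when $\mathbb V$ is simple. Products of two elements of $\mathbb V(p,\frac12)$ lie in $\mathbb V(p,1)\oplus\mathbb V(p,0)$.

A Jordan frame $c_1,\dots,c_r$ gives the finer decomposition $x=\sum_{i\le j}x_{ij}$ with $x_{ij}=x_{ji}\in\mathbb V_{ij}$. If $y=\sum\lambda_ic_i$, then $\mathcal L(y)$ and $Q(y)$ act on $\mathbb V_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. For $x\succeq0$ we have $\|x_{ij}\|^2\le2\langle x,c_i\rangle\langle x,c_j\rangle$. Also $Q(y)\mathcal K\subseteq\mathcal K$, with equality for invertible $y$.

Let $\mathcal G$ be the identity component of the linear automorphism group of $\mathcal K$. It is closed under transposition and preserves rank. Each of its elements is a product, in either order, of some $Q(d)$ with $d\succ0$ and a Jordan automorphism. We let $\mathcal G$ act on pairs by
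$$g\cdot(u,v):=(gu,g^{-T}v),$$
and call two pairs in one orbit *equivalent*. This action preserves $\langle u,v\rangle$.

**Lemma 2.1** ([5]). *Let $\mathbb V$ be simple, and let $\mathcal J$ be its compact manifold of primitive idempotents.*

(a) *The Jordan automorphisms act transitively on $\mathcal J$. Any two distinct points of $\mathcal J$ lie on a circle $\theta\mapsto m_0+m_1\cos\theta+m_2\sin\theta$ contained in $\mathcal J$.*

(b) *Let $c\in\mathcal J$ and $z\in\mathbb V(c,\frac12)$. The Frobenius transformation $\tau(z)\in\mathcal G$ has inverse $\tau(-z)$, fixes $\mathbb V(c,0)$ pointwise, and satisfies $\tau(z)^Tc=c$ and $\tau(z)c=c+z+(z^2)_0$. If $\lambda=\langle u,c\rangle\ne0$ and $z=u_{1/2}/\lambda$, then*
$$\tau(-z)u\in\lambda c+\mathbb V(c,0),\qquad \tau(z)c=\lambda^{-2}Q(u)c .$$

Part (a) has three consequences for the function $c\mapsto\langle x,c\rangle$ on $\mathcal J$. First, it is nonzero on a dense set if $x\neq0$. Second, its local minima are global. Third, it takes the value $\operatorname{tr}(x)/r$, where $r$ is the rank of $\mathbb V$. Repeating the last fact in $\mathbb V(c,0)$ gives the classical *equal diagonal property*: some Jordan frame satisfies $\langle x,c_i\rangle=\operatorname{tr}(x)/r$ for all $i$.

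The function $\psi$ is continuously differentiable [8,10,12]. Given $x,y$, put
$$z=(x^2+y^2)^{1/2},\qquad \phi=z-x-y,\qquad a=z-x,\qquad b=z-y .$$
Monotonicity of the square root [9] gives $z\pm x\succeq0$ and $z\pm y\succeq0$. Expansion gives $2a\circ b=\phi^2$. If $z\succ0$, differentiating $z^2=x^2+y^2$ yields
$$-\nabla\psi(x,y)=(a\circ w,\ b\circ w),\qquad w=\mathcal L(z)^{-1}\phi. \tag{2}$$

**Lemma 2.2.** *If $x_{1/2}=y_{1/2}=0$ relative to an idempotent $p$, then $\nabla\psi(x,y)$ is the sum of the gradients of the FB merit functions of $\mathbb V(p,1)$ and $\mathbb V(p,0)$ at $(x_1,y_1)$ and $(x_0,y_0)$.*

**Proof.** The Jordan automorphism $Q(2p-e)$ preserves $\psi$ and fixes $x$ and $y$, so it fixes both partial gradients. Hence they lie in $\mathbb V(p,1)\oplus\mathbb V(p,0)$. On this subalgebra, $\psi$ is the sum of the two merit functions. □

## 3. Main result

Let $\mathcal P$ be the set of pairs $(u,v)$ such that, for every $\nu$, either $\langle u^{(\nu)},v^{(\nu)}\rangle>0$ or $u^{(\nu)}=v^{(\nu)}=0$. It is invariant under $\mathcal G$. We consider two conditions on a pair $(A,B)$ of linear operators on $\mathbb V$.

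**(C)** If $(u,v)\in\mathcal P$ and $Au+Bv=0$, then $u=v=0$.

**(L)** $A\mathcal L(a)+B\mathcal L(b)$ is nonsingular whenever $a\succ0$, $b\succ0$ and $a\circ b\succeq0$.

Condition (C) is the Cartesian form of the familiar $P_0$ condition for pairs of matrices; compare [14]. It holds if $A$ and $-B$ are column monotone, which means that $Au+Bv=0$ implies $\langle u,v\rangle\le0$. It also holds if $B$ is invertible and $M=B^{-1}A$ has the Cartesian $P_0$-property, which means that every $u\neq0$ has a component $u^{(\nu)}\ne0$ with $\langle u^{(\nu)},(Mu)^{(\nu)}\rangle\ge0$.

We begin with the two lemmas needed for sufficiency.

**Lemma 3.1.** *For all $x,y\in\mathbb V$ there are $a,b\succ0$ with $a\circ b\succeq0$, and $w\in\mathbb V$, such that $-\nabla\psi(x,y)=(a\circ w,b\circ w)$. Moreover, $w=0$ only if $\psi(x,y)=0$.*

**Proof.** We use induction on the rank, starting from $a=z-x$ and $b=z-y$. If both are invertible, then $2z=a+(z+x)\succ0$, and (2) proves the claim.

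Otherwise we may assume that $a$ is singular. Let $c$ be its spectral idempotent for the eigenvalue $0$, and decompose relative to $c$. Then
$$\|\phi_1\|^2+\tfrac12\|\phi_{1/2}\|^2=\langle\phi^2,c\rangle=2\langle b,a\circ c\rangle=0,$$
so $\phi\in\mathbb V(c,0)$. It follows that $a\circ b_{1/2}=(a\circ b)_{1/2}=0$. Since $\mathcal L(a)$ is positive definite on $\mathbb V(c,\frac12)$, we get $b_{1/2}=0$.

Thus $x=b-\phi$ and $y=a-\phi$ satisfy the hypothesis of Lemma 2.2, with $(x_1,y_1)=(b_1,0)$. This pair is a zero, and hence a minimizer, of the merit function of $\mathbb V(c,1)$. If $c=e$, the triple $(e,e,0)$ proves the claim. Otherwise induction gives a triple $(a',b',w)$ in $\mathbb V(c,0)$, and we take $(a'+c,b'+c,w)$. □

**Lemma 3.2.** *If $a,b\succ0$ and $a\circ b\succeq0$, then $(a\circ w,b\circ w)\in\mathcal P$ for all $w$. Consequently, (C) implies (L).*

**Proof.** It suffices to consider one simple factor and $w\ne0$. By the definition of $Q(w)$,
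$$2\langle a\circ w,b\circ w\rangle=\langle Q(w)a,b\rangle+\langle a\circ b,w^2\rangle .$$
The last term is nonnegative. The element $Q(w)a\in\mathcal K$ has trace $\langle a,w^2\rangle>0$, so $\langle Q(w)a,b\rangle>0$. The final assertion follows because $\mathcal L(a)$ is invertible. □

For the converse, we study the set of scaled gradients
$$\mathcal R:=\{-Q(d)\cdot\nabla\psi(x,y): d\succ0,\ x,y\in\mathbb V\}.$$
The two lemmas give $\mathcal R\subseteq\mathcal P$. Since $\psi$ is invariant under Jordan automorphisms, $\mathcal R$ is invariant under $\mathcal G$. It is symmetric in its two components, and it is the product of the corresponding sets of the simple factors. By Lemma 2.2, it contains the corresponding set of each subalgebra $\mathbb V(p,1)$.

Call a map from a compact set into $\mathbb V\times\mathbb V$ *approximable* if it is a uniform limit of continuous maps with values in $\mathcal R$. This property is preserved by uniform limits and by the action of a fixed $g\in\mathcal G$.

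**Lemma 3.3.** *Let $\Gamma$ be an approximable $C^1$ map on a closed ball with center $\bar s$, and let $\Gamma(\bar s)=(u,v)$. If the range of $\Gamma'(\bar s)$ and the tangent space of the orbit $\mathcal G\cdot(u,v)$ at $(u,v)$ together span $\mathbb V\times\mathbb V$, then $(u,v)\in\mathcal R$.*

**Proof.** The map $(g,s)\mapsto g\cdot\Gamma(s)$ is a submersion at $(I,\bar s)$. Hence it has a continuous right inverse $\xi\mapsto(g(\xi),s(\xi))$ on a closed ball of some radius $\rho>0$ about $(u,v)$. Choose a continuous $\mathcal R$-valued map $\tilde\Gamma$ so close to $\Gamma$ that $\Theta(\xi):=g(\xi)\cdot\tilde\Gamma(s(\xi))$ satisfies $\|\Theta(\xi)-\xi\|\le\rho$ on this ball. By Brouwer's theorem, $\xi\mapsto(u,v)+\xi-\Theta(\xi)$ has a fixed point. There $(u,v)=\Theta(\xi)\in\mathcal R$. □

Differentiating $Q(e+th/2)$ at $t=0$ shows that this tangent space contains $(h\circ u,-h\circ v)$ for every $h\in\mathbb V$.

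The next two lemmas produce approximable maps. For $\alpha\succ0$ and $s$ in the same algebra, define
$$T(\alpha,s):=\tfrac12\big(\mathcal L(\alpha)^{-1}s^2\big)\circ\big(\mathcal L(\alpha)^{-1}s\big).$$

**Lemma 3.4.** *Fix an idempotent $p$. Let $\alpha_1$ and $\alpha_0$ range over the interiors of the cones of $\mathbb V(p,1)$ and $\mathbb V(p,0)$, and let $s$ range over $\mathbb V$. Then the map*
$$(\alpha_1,\alpha_0,s)\mapsto\big(T(\alpha_1,s_1)+s_0,\ \ s_1+s_{1/2}+T(\alpha_0,s_0)\big)$$
*is approximable on compact sets. Here $T$ is computed in the respective subalgebras.*

**Proof.** All estimates are uniform on compact sets as $t\to\infty$, and all constructions are continuous in the data. Put $\phi=t^4s_1+ts_{1/2}+t^2s_0$ and $h=\phi^2/2$. Then
$$h_1=\tfrac12t^8s_1^2+O(t^2),\qquad h_{1/2}=O(t^5),\qquad h_0=\tfrac12t^4s_0^2+O(t^2).$$
Define $b=t^8\alpha_1+b_0$ and $a=a_1+a_{1/2}+t^4\alpha_0$ by
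$$b_0=t^{-4}\mathcal L(\alpha_0)^{-1}h_0,\qquad a_1=t^{-8}\mathcal L(\alpha_1)^{-1}h_1,\qquad b\circ a_{1/2}=h_{1/2}.$$
Since $\mathcal L(\alpha_1)$ is positive definite on $\mathbb V(p,\frac12)$, the last equation has a unique solution $a_{1/2}=O(t^{-3})$ for large $t$. By construction, $2a\circ b=\phi^2$.

The element $z=a+b-\phi$ has components
$$z_1=t^8\alpha_1+O(t^4),\qquad z_{1/2}=O(t),\qquad z_0=t^4\alpha_0+O(t^2).$$
Thus $Q(t^{-4}p+t^{-2}(e-p))z\to\alpha_1+\alpha_0$, and so $z\succ0$ for large $t$. Put $x=b-\phi$ and $y=a-\phi$. Then $x^2+y^2=z^2$, $z-x=a$, $z-y=b$ and $z-x-y=\phi$. Therefore (2) applies.

Write $w=t^{-4}\omega_1+t^{-7}\omega_{1/2}+t^{-2}\omega_0$, and divide the three components of $z\circ w=\phi$ by $t^4$, $t$ and $t^2$. The resulting linear system for $\omega$ converges to the nonsingular system
$$\alpha_1\circ\omega_1=s_1,\qquad \alpha_1\circ\omega_{1/2}=s_{1/2},\qquad \alpha_0\circ\omega_0=s_0 .$$
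Consequently,
$$\begin{aligned}
t^4(a\circ w)_1&\to T(\alpha_1,s_1), & (a\circ w)_{1/2}&=O(t^{-3}), & t^{-2}(a\circ w)_0&\to s_0,\\
t^{-4}(b\circ w)_1&\to s_1, & t^{-1}(b\circ w)_{1/2}&\to s_{1/2}, & t^{2}(b\circ w)_0&\to T(\alpha_0,s_0).
\end{aligned}$$
For $d=t^2p+t^{-1}(e-p)$, the operator $Q(d)$ multiplies the three Peirce spaces by $t^4$, $t$ and $t^{-2}$. Hence $Q(d)\cdot(a\circ w,b\circ w)\in\mathcal R$ converges to the stated map. □

**Lemma 3.5.** *Let $c_1,\dots,c_r$ be a Jordan frame and $X$ a compact set. Let $s:X\to\mathbb V$ and $\beta_i:X\to(0,\infty)$ be continuous. Then a constant $f\succ0$ and a continuous map $\alpha:X\to\operatorname{int}\mathcal K$ can be chosen so that*
$$Q(f)\,T\big(\alpha,Q(f)s\big)-\sum_i\beta_i\langle s,c_i\rangle c_i$$
*is as small as desired, uniformly on $X$.*

**Proof.** Fix $\delta\in(0,1)$. For $\varepsilon\in(0,1)$, put $\varepsilon_i=\varepsilon^{3^i}$, $f=\sum\varepsilon_ic_i$, $S=Q(f)s$ and $H=S^2$. Define
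$$\eta_i=\big(\langle H,c_i\rangle+\delta^2\varepsilon_i^4\big)^{1/2},\qquad \gamma_i=\frac{\varepsilon_i^2\eta_i}{\sqrt{2\beta_i}},\qquad \alpha=\sum_i\gamma_ic_i .$$
Below, $C$ denotes constants independent of $\varepsilon$ and of the point of $X$.

Since $S_{ij}=\varepsilon_i\varepsilon_js_{ij}$, we have
$$\varepsilon_i^4\langle s,c_i\rangle^2\le\langle H,c_i\rangle\le C\varepsilon_i^2 .$$
Hence $\delta\varepsilon_i^2\le\eta_i\le C\varepsilon_i$. For $i<j$ we have $\varepsilon_j\le\varepsilon_i^3$, so both $\varepsilon_j/\varepsilon_i$ and $\eta_j/\eta_i$ tend to $0$ uniformly as $\varepsilon\to0$. Also $\|H_{ij}\|\le\sqrt2\,\eta_i\eta_j$, because $H\succeq0$.

The Peirce multiplication rules give
$$Q(f)T(\alpha,S)=\sum_{i,j,l}\frac{2\varepsilon_i\varepsilon_j}{(\gamma_i+\gamma_l)(\gamma_l+\gamma_j)}\,(H_{il}\circ S_{lj})_{ij}.$$
The norm of the term indexed by $(i,j,l)$ is at most
$$C\cdot\frac{\varepsilon_i\varepsilon_l\eta_i}{\varepsilon_i^2\eta_i+\varepsilon_l^2\eta_l}\cdot\frac{\varepsilon_j^2\eta_l}{\varepsilon_j^2\eta_j+\varepsilon_l^2\eta_l}.$$
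The first fraction equals $\frac12$ if $i=l$. It is at most $\varepsilon_l/\varepsilon_i$ if $i<l$, and at most $\varepsilon_i\eta_i/(\varepsilon_l\eta_l)$ if $i>l$. The second fraction equals $\frac12$ if $j=l$. It is at most $\eta_l/\eta_j$ if $j<l$, and at most $\varepsilon_j^2/\varepsilon_l^2$ if $j>l$. Thus every term tends uniformly to zero, except those with $i=j=l$.

The term $(i,i,i)$ equals $\beta_i\langle s,c_i\rangle\langle H,c_i\rangle\eta_i^{-2}c_i$. Its distance from $\beta_i\langle s,c_i\rangle c_i$ is at most
$$\beta_i\,\frac{|\langle s,c_i\rangle|\,\delta^2}{\langle s,c_i\rangle^2+\delta^2}\le\frac{\beta_i\delta}{2}.$$
Choosing first $\delta$ and then $\varepsilon$ small proves the lemma. □

**Proposition 3.1.** *Let $c_1,\dots,c_r$ be a Jordan frame, $0\le k\le r$ and $p=c_1+\dots+c_k$. Let $\beta_1,\dots,\beta_r$ be positive continuous functions on a compact set $X\subset\mathbb V$. Then the following map is approximable on $X$:*
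$$s\mapsto\Big(\sum_{i\le k}\beta_i(s)\langle s,c_i\rangle c_i+s_0,\ \ s_1+s_{1/2}+\sum_{i>k}\beta_i(s)\langle s,c_i\rangle c_i\Big).$$

**Proof.** Apply Lemma 3.5 to $s_1$ in $\mathbb V(p,1)$ and to $s_0$ in $\mathbb V(p,0)$, obtaining $(f_1,\alpha_1)$ and $(f_0,\alpha_0)$. Put $d=f_1+f_0^{-1}$. Use Lemma 3.4 with $Q(f_1)s_1+Q(d)s_{1/2}+Q(f_0)s_0$ in place of $s$, and then act by $Q(d)$. This shows that
$$s\mapsto\big(Q(f_1)T(\alpha_1,Q(f_1)s_1)+s_0,\ \ s_1+s_{1/2}+Q(f_0)T(\alpha_0,Q(f_0)s_0)\big)$$
is approximable. Such maps come arbitrarily close to the stated one, uniformly on $X$. □

To apply this proposition we need a normal form. Call $(u,v)$ *reduced* if there are a Jordan frame, an index $0\le k\le r$ and a sign $\sigma$ such that, relative to $p=c_1+\dots+c_k$,
$$u_1\in\operatorname{span}\{c_1,\dots,c_k\},\quad u_{1/2}=0,\quad v_0=\sigma(e-p),\quad \langle u,c_i\rangle\langle v,c_i\rangle>0\ \ \text{for all } i .$$

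**Lemma 3.6.** *Let $\mathbb V$ be simple, $u$ invertible and $\kappa:=\langle u,v\rangle>0$. Suppose that $u$ is definite, or that $v$ is definite or indefinite. Then $(u,v)$ is equivalent to a reduced pair.*

**Proof.** If $v$ is definite, scale it to $\pm e$ and apply the equal diagonal property to $u$. This gives a reduced pair with $k=0$. If $u$ is definite, the same argument gives one with $k=r$. These cases include $r=1$. We now let $v$ be indefinite and use induction on $r$.

*Step 1.* On $\mathcal J$, define $\ell_1(c)=\langle Q(u)v,c\rangle$ and $\ell_2(c)=\kappa\langle u,c\rangle-\ell_1(c)$. We claim that the open set $W=\{c\in\mathcal J:\ell_1(c)\ell_2(c)>0\}$ is nonempty.

Suppose that it is empty. Since $Q(u)v$ is indefinite, $\ell_1$ takes both signs. Consider a circle through any two points at which $\ell_1$ has opposite signs. On it, $\ell_1$ changes sign at two points, and $\ell_2$ must vanish at both. Hence $\ell_2$ is a multiple of $\ell_1$ on that circle. It follows that $\ell_2/\ell_1$ is a single constant $\mu\le0$ wherever $\ell_1\ne0$.

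By density, $\kappa u=(1+\mu)Q(u)v$, that is, $\kappa u^{-1}=(1+\mu)v$. Taking the inner product with $u$ gives $\mu=r-1>0$, a contradiction.

*Step 2.* We claim that, for some $c\in W$, the component of $v$ in $\mathbb V(c,0)$ is definite or indefinite in that algebra. Otherwise $W$ is covered by the two relatively closed sets
$$W_\sigma=\Big\{c\in W:\ \min_{c'\in\mathcal J,\ c'\perp c}\sigma\langle v,c'\rangle=0\Big\},\qquad\sigma=\pm1 .$$
One of them has an interior point $c$. Let $c'$ attain the minimum for this $c$. For Jordan automorphisms $g$ near the identity, we have $gc\in W_\sigma$ and $gc'\perp gc$, so $\sigma\langle v,gc'\rangle\ge0$. The points $gc'$ fill a neighborhood of $c'$ in $\mathcal J$. Thus $0$ is a local, and hence global, minimum of $\sigma\langle v,\cdot\rangle$ on $\mathcal J$. This gives $\sigma v\succeq0$, a contradiction.

*Step 3.* Take $c$ as in Step 2. Then $\lambda:=\langle u,c\rangle=(\ell_1(c)+\ell_2(c))/\kappa$ is nonzero. For $z=u_{1/2}/\lambda$, Lemma 2.1(b) gives
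$$\tau(-z)\cdot(u,v)=(\lambda c+u',\,v'),\qquad u'\in\mathbb V(c,0),\qquad v'_0=v_0,$$
and
$$\lambda\langle v',c\rangle=\frac{\ell_1(c)}{\lambda}=\kappa\,\frac{\ell_1(c)}{\ell_1(c)+\ell_2(c)}\in(0,\kappa).$$
Hence $\langle u',v_0\rangle>0$, and $u'$ is invertible in $\mathbb V(c,0)$. By induction, $Q(d_0)\cdot(u',v_0)$ is reduced in $\mathbb V(c,0)$ for some $d_0$ interior to its cone. Here we use that Jordan automorphisms preserve reduced pairs. Acting by $Q(c+d_0)$ and placing $c$ first in the frame gives a reduced pair in $\mathbb V$. □

**Proposition 3.2.** *Let $\mathbb V$ be simple of rank $r$, and let $\langle u,v\rangle>0$. Then $(u,v)\in\mathcal R$ in each of the following cases:*

(a) *$u$ is invertible, and $v$ is not a semidefinite element of rank at most $r-2$;*

(b) *$r\le2$.*

**Proof.** (a) Suppose first that Lemma 3.6 applies, so that we may take $(u,v)$ to be reduced. Act by $Q(\sum_{i\le k}t_ic_i+e-p)$ with generic $t_i>0$. The pair stays reduced, and $\mathcal L(u)$ becomes invertible on $\mathbb V(p,1)\oplus\mathbb V(p,\frac12)$.

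Work on a small ball about $\bar s=v_1+v_{1/2}+u_0$. In Proposition 3.1, take $\beta_i(s)=\langle u,c_i\rangle/\langle s,c_i\rangle$ for $i\le k$, and $\beta_i(s)=\sigma/\langle s,c_i\rangle$ for $i>k$. Then
$$\Gamma(s)=(u_1+s_0,\ s_1+s_{1/2}+v_0)$$
is approximable, and $\Gamma(\bar s)=(u,v)$. By Lemma 3.3, it suffices to show that the linear map
$$(h,s)\mapsto(h\circ u+s_0,\ -h\circ v+s_1+s_{1/2})$$
of $\mathbb V\times\mathbb V$ into itself is injective. Let $(h,s)$ lie in its kernel. Since $\mathcal L(u)$ preserves the Peirce spaces, the first entry gives $h_1=h_{1/2}=0$. The $\mathbb V(p,0)$-component of the second entry then gives $\sigma h_0=0$. Thus $h=0$, and so $s=0$.

In the remaining case, $u$ is indefinite and $v$ is semidefinite of rank $r-1$. After scaling, $v=\sigma(e-c)$ with $c\in\mathcal J$. For $z\in\mathbb V(c,\frac12)$ we have
$$\tau(z)^T\cdot(u,v)=(\tau(z)^Tu,\,v).$$
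By Lemma 2.1(b), every primitive idempotent not orthogonal to $c$ is a positive multiple of some $\tau(z)c$. These idempotents are dense in $\mathcal J$, so $z\mapsto\langle u,\tau(z)c\rangle$ takes both signs and has a zero. We may therefore assume that $\langle u,c\rangle=0$. Then $u_{1/2}\neq0$, because $u$ is invertible.

By the equal diagonal property in $\mathbb V(c,0)$, there is a frame $c_1=c,c_2,\dots,c_r$ with $\sigma\langle u,c_i\rangle>0$ for $i\ge2$. Apply Proposition 3.1 with $k=0$, $\beta_1=1$, and $\beta_i(s)=\sigma/\langle s,c_i\rangle$ for $i\ge2$. It shows that
$$\Gamma(s)=(s,\ v+\langle s,c\rangle c)$$
is approximable on a small ball about $u$, and $\Gamma(u)=(u,v)$.

The span considered in Lemma 3.3 contains all pairs $(s,\langle s,c\rangle c)$. Differentiating $\tau(tu_{1/2})^T\cdot(u,v)$ at $t=0$ shows that it also contains a pair $(\dot u,0)$ with $\langle\dot u,c\rangle=\|u_{1/2}\|^2\ne0$. Hence it contains $(0,c)$ and $\mathbb V\times\{0\}$. It then contains every $(0,h\circ v)$, and the range of $\mathcal L(v)$ is $c^\perp$. So the span is $\mathbb V\times\mathbb V$, and Lemma 3.3 applies.

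(b) If $u$ or $v$ is invertible, use (a) and the symmetry of $\mathcal R$. Otherwise both have rank one. Write $v=\mu c$ with $c\in\mathcal J$, and put $\lambda=\langle u,c\rangle$, so that $\lambda\mu>0$. By Lemma 2.1(b), the pair is equivalent to $(\lambda c,\mu c)$. Now apply (a) in the subalgebra $\mathbb Rc$. □

Part (a) leaves out some degenerate pairs. The next proposition shows that they can be avoided on the graph of a linear operator.

**Proposition 3.3.** *Let $\mathbb V$ be any Euclidean Jordan algebra. If $M$ does not have the Cartesian $P_0$-property, then $(u,-Mu)\in\mathcal R$ for some $u\neq0$.*

**Proof.** We use induction on $\dim\mathbb V$ and write $v=-Mu$. Call $u\ne0$ a *witness* if $\langle u^{(\nu)},v^{(\nu)}\rangle>0$ whenever $u^{(\nu)}\ne0$. By hypothesis, witnesses exist. If a proper $M$-invariant subalgebra of the form $\mathbb V(p,1)$ contains a witness, induction finishes the proof.

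Choose a witness whose set $I$ of nonzero components is maximal, and let $\mathbb V_I$ be the product of the corresponding factors. Then $M\mathbb V_I\subseteq\mathbb V_I$. Indeed, otherwise a small perturbation within $\mathbb V_I$ gives a witness with $v^{(\nu)}\ne0$ for some $\nu\notin I$. Adding a small positive multiple of $v^{(\nu)}$ to this witness enlarges $I$, a contradiction. So we may assume that $\mathbb V_I=\mathbb V$.

The set $\Omega$ of invertible witnesses is then open and nonempty. If Proposition 3.2(a) applies in every factor at some point of $\Omega$, we are done. Otherwise $\Omega$ is covered by finitely many relatively closed sets
$$\{u\in\Omega:\ \sigma v^{(\nu)}\succeq0,\ \operatorname{rank}v^{(\nu)}\le\operatorname{rank}\mathbb V^{(\nu)}-2\}.$$
One of them has an interior point $u$. Fix this $u$ and the corresponding $\nu$ and $\sigma$. Let $p\neq0$ be the sum of the spectral idempotents of $v^{(\nu)}$ belonging to nonzero eigenvalues.

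The linear function $\tilde u\mapsto\sigma\langle-M\tilde u,e^{(\nu)}-p\rangle$ is nonnegative near $u$ and vanishes at $u$. Hence it vanishes identically. A semidefinite element of $\mathbb V^{(\nu)}$ orthogonal to $e^{(\nu)}-p$ lies in $\mathbb V^{(\nu)}(p,1)$. Thus $(M\tilde u)^{(\nu)}$ lies in this subspace for all $\tilde u$ near $u$, and by linearity for all $\tilde u$. In other words, $M\mathbb V\subseteq\mathbb W$, where $\mathbb W$ is obtained from $\mathbb V$ by replacing $\mathbb V^{(\nu)}$ with $\mathbb V^{(\nu)}(p,1)$.

Choose a frame $\{c_l\}$ of $\mathbb V^{(\nu)}(p,0)$ that diagonalizes the component of $u$ in this subalgebra. Let $\mathbb W_l$ be obtained from $\mathbb V$ by replacing $\mathbb V^{(\nu)}$ with $\mathbb V^{(\nu)}(p+c_l,1)$. Each $\mathbb W_l$ is $M$-invariant, and it is proper because $e^{(\nu)}-p$ has rank at least two. Write
$$u=u'+\sum_ly_l,\qquad u'\in\mathbb W,\quad y_l\in\mathbb W_l\cap\mathbb W^\perp .$$
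In every factor, $u'$ and $v$ have positive inner product. Hence there is a symmetric positive definite operator $D$ on $\mathbb W$ that preserves each factor and satisfies $Du'=v$.

If $M+D$ is singular on $\mathbb W$, any nonzero null vector is a witness in $\mathbb W$. Otherwise let $q_l\in\mathbb W$ solve $(M+D)q_l=-My_l$. Since $(M+D)u'=-\sum_lMy_l$, we have $\sum_lq_l=u'$. Thus $q_l^{(\nu)}\ne0$ for some $l$. As $-M(q_l+y_l)=Dq_l$ and $y_l\perp\mathbb W$, the element $q_l+y_l$ is a witness in $\mathbb W_l$. In both cases induction applies. □

Since $\mathcal R\subseteq\mathcal P$, this proposition also shows that, for invertible $B$, condition (C) is equivalent to the Cartesian $P_0$-property of $B^{-1}A$. We can now prove the main theorem.

**Theorem 3.1.** *Let $\mathbb V$ be a Euclidean Jordan algebra.*

(a) *Let $F,G$ be differentiable, and let $\zeta$ be a stationary point of $\Psi$. If $(\nabla F(\zeta),\nabla G(\zeta))$ satisfies (L), and in particular if it satisfies (C), then $\zeta$ solves (1).*

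(b) *Let $A,B$ be linear operators on $\mathbb V$. Assume that $A$ or $B$ is invertible, or that every simple factor of $\mathbb V$ has rank at most two. Then the following are equivalent.*

- (i) *$(A,B)$ satisfies (C).*
- (ii) *$(AQ(d),BQ(d)^{-1})$ satisfies (L) for every $d\succ0$.*
- (iii) *For every $d\succ0$ and all differentiable $F,G$, each stationary point $\zeta$ of $\Psi_d$ with $\nabla F(\zeta)=A$ and $\nabla G(\zeta)=B$ solves (1).*
- (iv) *Statement (iii) holds for affine $F,G$.*

*The implications* (i)⇒(ii)⇒(iii)⇒(iv) *hold for arbitrary $A$, $B$ and $\mathbb V$.*

**Proof.** (a) Apply Lemma 3.1 at $(F(\zeta),G(\zeta))$. Stationarity becomes
$$\big[\nabla F(\zeta)\mathcal L(a)+\nabla G(\zeta)\mathcal L(b)\big]w=0 .$$
Condition (L) gives $w=0$, so $\Psi(\zeta)=0$. By Lemma 3.2, (C) implies (L).

(b) Condition (C) is invariant under scaling, so Lemma 3.2 gives (i)⇒(ii). Part (a), applied to the scaled problem, gives (ii)⇒(iii). The implication (iii)⇒(iv) is trivial.

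Suppose that (i) fails. Then there is a nonzero $(u,v)\in\mathcal R$ with $Au+Bv=0$. If all factors have rank at most two, this holds because $\mathcal R=\mathcal P$ by Proposition 3.2(b). If $B$ is invertible, it follows from Proposition 3.3 with $M=B^{-1}A$. The case of invertible $A$ is symmetric.

Write $(u,v)=-Q(d)\cdot\nabla\psi(x,y)$, and define
$$F(\zeta)=A^T\zeta+Q(d)^{-1}x,\qquad G(\zeta)=B^T\zeta+Q(d)y .$$
Then $\nabla\Psi_d(0)=-(Au+Bv)=0$. Since $\nabla\psi(x,y)\ne0$, we have $\Psi_d(0)=\psi(x,y)>0$. Thus $0$ is a stationary point that does not solve (1), and (iv) fails. □

Part (b) has the following consequence for the unscaled merit function.

**Corollary 3.1.** *Let $\mathcal M$ be a class of linear operators on $\mathbb V$ that is closed under $M\mapsto Q(d)MQ(d)$ for all $d\succ0$. The following are equivalent:*

(a) *for all $M\in\mathcal M$ and $q\in\mathbb V$, every stationary point of $\zeta\mapsto\psi(M^T\zeta+q,\zeta)$ is a zero of this function;*

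(b) *every $M\in\mathcal M$ has the Cartesian $P_0$-property.*

*If $\mathbb V$ is simple, (b) says that every $M\in\mathcal M$ is monotone.*

**Proof.** Use Theorem 3.1 with $A=M$ and $B=I$. After a translation, the affine maps in (iv) are $F(\zeta)=M^T\zeta+q$ and $G(\zeta)=\zeta$. The substitution $\zeta=Q(d)\xi$ turns $\Psi_d$ into the unscaled merit function with data $Q(d)MQ(d)$ and $Q(d)q$. □

Theorem 3.1(a) contains [11, Theorem 3.1]. On the nonnegative orthant, (L) and (C) coincide. The following example shows that (L) is strictly weaker on every other symmetric cone.

**Example 3.1.** Let $\mathbb V$ be simple of rank $r\ge2$. Let $q\succeq0$, let $E$ be a linear operator with $\|E\|<(1+\sqrt r\|q\|)^{-1}$, and put
$$Au=u+\langle q,u\rangle e+Eu,\qquad B=I .$$
We show that (L) holds. Take $a,b$ as in (L), and suppose that $A(a\circ w)+b\circ w=0$. Put $m=a+b$, $u=a\circ w$ and $\lambda=-\langle q,u\rangle$. Then $m\circ w=\lambda e-Eu$, so
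$$u=\lambda\bar u-\rho,\qquad \bar u=a\circ m^{-1},\qquad \rho=\mathcal L(a)\mathcal L(m)^{-1}Eu .$$
Lemma 3.2 gives $\|a\circ h\|\le\|m\circ h\|$ for all $h$, and hence $\|\rho\|\le\|E\|\|u\|$.

Since $Q(m)\mathcal L(m^{-1})=\mathcal L(m)$, we have $Q(m)\bar u=a^2+a\circ b\succ0$. Thus $\bar u\succ0$. Likewise $e-\bar u=b\circ m^{-1}\succ0$, so $\|\bar u\|\le\sqrt r$. From $\lambda(1+\langle q,\bar u\rangle)=\langle q,\rho\rangle$ we obtain $|\lambda|\le\|q\|\|\rho\|$. Therefore
$$\|u\|\le(1+\sqrt r\|q\|)\,\|E\|\,\|u\| ,$$
which forces $u=0$ and then $w=0$.

Now take $q=tc$ with $c\in\mathcal J$ and $t>10$, and let $h=c-\frac{2}{r-1}(e-c)$. Then $\operatorname{tr}h=-1$ and $\|h\|^2\le5$, so $\langle h,Ah\rangle\le10-t<0$. Thus both hypotheses of [11] fail on this open set of operators $A$, whose distance from the monotone operators tends to infinity with $t$. For a product having a factor of rank at least two, use this operator on that factor and the identity on the others.

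The example also shows that the quantifier over $d$ cannot be removed from Theorem 3.1(b). Two questions are not settled here. The first is whether (L) is necessary for a single fixed scaling. The second is whether (iv) implies (i) when both operators are singular and some factor has rank at least three.
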